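\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\M}{\mathbf}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{On the Optimal Size of Coresets for Regularized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a norm penalty makes every regression problem compressible. Consider the objective $\|\A\x-\bb\|_p^r+\lambda\|\x\|_q^s$, where $\A\in\R^{n\times d}$ has $\ell_q\to\ell_p$ norm at most one. A coreset is any instance with few rows, not necessarily rows of the input, whose objective is within a factor $1\pm\epsilon$ of the original at every $\x$. Chhaya, Dasgupta and Shit showed that the penalty cannot reduce the size when $r\ne s$. For all $p,q,r,s$ we find the optimal exponent of $d$ in the worst case size, in the limit of small $\epsilon$. The exponent is zero exactly for the modified lasso, $r=s$ and $q=1<p$. There every matrix has a coreset with $O(\log d)$ rows, while the unregularized problem needs $\Omega(d^{\max(1,p/2)})$. For this problem with $p\ne2$, $r=s=1$, $\lambda\le1$ and large $d$, we show that the optimal size is $\exp(\Theta(1/(\epsilon\lambda)))\log d$. When $p\ne2$, the exponent jumps to at least one as soon as $q>1$, and row sampling then attains it.
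\end{abstract}

\section{Introduction}
A coreset replaces a large training set by a small one on which every model has almost the same cost. For $\ell_p$ regression with $d$ features, about $d^{\max(1,p/2)}$ rows are necessary and sufficient in the worst case. This is of little help when $d$ is large, which is when regression is usually regularized. It is natural to ask whether the penalty can remove the dependence on $d$.

Chhaya, Dasgupta and Shit \cite{CDS} began the study of coreset size for the family
\begin{equation}\label{eq:F}
F_{\A,\bb}(\x)=\|\A\x-\bb\|_p^r+\lambda\|\x\|_q^s .
\end{equation}
They proved that nothing is gained when $r\ne s$, even if the coreset is an arbitrary matrix. This rules out the lasso, and it led them to the \emph{modified lasso} $\|\A\x-\bb\|_2^2+\lambda\|\x\|_1^2$. For that problem, and for $p=q=r=s$, they gave bounds that decrease with $\lambda$. In the worst case these bounds remain at least linear in $d$.

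We settle the worst case dependence on $d$ for the whole family, in the model of their impossibility theorem. Their modified lasso, extended to $\ell_p$ losses with $p>1$, turns out to be the only member that always has coresets of logarithmic size. The rows of such a coreset have to be synthesized, since for $\A=\I$ no row of the input can be dropped. For $p\ne2$, linear maps do not reduce dimension in $\ell_p$ either \cite{LMN}. We apply a nonlinear random map to each column, and show that it nearly preserves the norms of all linear combinations with bounded $\ell_1$ norm.

\subsection{Our Contributions}
We scale $\A$ so that $\|\A\|_{q\to p}\le1$. For $q=1$ this is the usual normalization of the columns.
\begin{itemize}
\item We find the optimal exponent of $d$ for every objective \eqref{eq:F} (Theorem \ref{th:main}). Regularization lowers it exactly when $r=s$ and either $q=1<p$ or $q<2\le p$.
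\item For the modified lasso with any $\ell_p$ loss, $p>1$, we construct coresets with $O(\log d)$ rows for every input. For $p\ne2$ the hidden constant is exponential in $\lambda^{-1/r}$, and we prove that it has to be (Theorem \ref{th:lasso}). The dependence on the accuracy becomes polynomial if the summary may use a different convex loss (Theorem \ref{th:hinge}).
\item For $p\ne2$ and any $q>1$, however close to $1$, we show that no bound $O(d^{1-c})$ holds at all accuracies. The main case is Theorem \ref{th:jump}. For least squares, in contrast, the exponent tends to zero as $q\to1$.
\end{itemize}

\subsection{Organization of the Paper}
Section 2 reviews earlier work and Section 3 collects definitions and tools. Section 4 states the classification and proves the lemma behind our two main lower bounds. Section 5 treats the modified lasso and Section 6 the remaining penalties. Section 7 lists what is left open.

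\section{Related Work}
Nearly optimal coresets for unregularized $\ell_p$ regression come from Lewis weights \cite{BLM,CP}. For ridge regression, $d$ can be replaced by the statistical dimension \cite{ACW,KW}. Chhaya et al.\ \cite{CDS} transferred this to the modified lasso, and saved a factor $1+\lambda/\|\A\|_{p\to p}^p$ in the sensitivity bound for $p=q=r=s$. Sampling bounds free of $d$ are known for regularized classification \cite{AMOP}. In our setting a subset of the rows cannot give such a bound, as was observed for sparse regression in \cite{Mai}.

For least squares, random projections do much better than sampling. They apply to convex constraints \cite{PW}, and Mai et al.\ \cite{Mai} obtain sketches of size $O(\log d/(\lambda\epsilon)^2)$ for solving the lasso. Our upper bounds for $p=2$ follow from the same known methods. For $p<2$ the sparse regression sketches of \cite{Mai} use a median estimator, so they are not instances of $\ell_p$ regression. Restricted isometries in $\ell_p$ \cite{AGR} concern the single matrix $\A=\I$. For $p\ne2$ we know of no earlier coreset for \eqref{eq:F} with $o(d)$ rows for all inputs.

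The case $q=1$ is related to dimension reduction for $d$ points in $\ell_p$, where only pairwise distances must be preserved. Bartal and Gottlieb \cite{BG} treat a bounded range of distances for $p\le2$. Eskenazis \cite{Esk} obtains $O(\log d)$ dimensions with additive error for sets satisfying an incompressibility condition. A recent preprint \cite{OAI} obtains $\exp(O((\log d)^{\gamma}))$ dimensions, with $\gamma=\gamma(p)<1$, and relative error. With relative error, $O(\log d)$ is impossible for $p>2$ \cite{NR}. Theorem \ref{th:sketch} gives $O(\log d)$ dimensions with additive error for every subset of the unit ball, and it covers the whole convex hull.

Several of our tools are borrowed. Section 5 uses a power law measure on scales, a slowly varying cutoff in the logarithm of the magnitude, and Poisson sums. All three appear in \cite{OAI}, where the error of the cutoff grows with the number of points. Our estimate of this error, which does not, is a form of the quasi-linearity of $z\log|z|$ used by Kalton and Peck \cite{KP}. The Walsh matrix is the standard obstruction to \emph{linear} dimension reduction \cite{CS,LMN,Esk}. Lemma \ref{lem:ladder} turns the Parseval argument of \cite{LMN} into one with many steps that tolerates nonlinearity. Lemma \ref{lem:gadget} uses Rosenthal's complemented subspaces of $L_q$ \cite{Ros}.

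\section{Notations and Preliminaries}
Throughout, $1\le p,q<\infty$ and $r,s,\lambda>0$. We write $q'$ for the dual exponent, so $1/q+1/q'=1$. Matrices and vectors are in boldface. The rows of $\A$ are $\M a_i$, its entries are $a_{ij}$, and $\|\A\|_{q\to p}=\max_{\|\x\|_q\le1}\|\A\x\|_p$. The letters $C,c$ denote positive constants that depend only on $p,q,r,s$ and may change from line to line. Further dependence is shown by a subscript.

\subsection{Coresets}
Fix $\lambda$ and $0<\epsilon<1$. A pair $\B\in\R^{m\times d}$, $\tilde\bb\in\R^m$ is an \emph{$\epsilon$-coreset} of size $m$ for $(\A,\bb)$ if
\[
|F_{\B,\tilde\bb}(\x)-F_{\A,\bb}(\x)|\le\epsilon F_{\A,\bb}(\x)\qquad\text{for all }\x\in\R^d .
\]
Let $N(d,\lambda,\epsilon)$ be the least $m$ that suffices for all $(\A,\bb)$ with $d$ columns and $\|\A\|_{q\to p}\le1$. Padding with zero columns shows that $N$ is nondecreasing in $d$.

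When $r=s$ the normalization just replaces $\lambda$ by $\lambda/\|\A\|_{q\to p}^r$, the ratio that appears in \cite{CDS}. Once $\lambda$ exceeds a constant depending on $\epsilon$, the single row $(\M0,\|\bb\|_p)$ is a coreset. So a constant $\lambda$ is the strongest regularization of interest.

We call $\B$ a \emph{$\delta$-sketch} of $\A$ if $\big|\|\B\x\|_p-\|\A\x\|_p\big|\le\delta\|\x\|_q$ for all $\x$.

\begin{lemma}\label{lem:transfer}
Let $r=s$ and $\|\A\|_{q\to p}\le1$.
\begin{enumerate}
\item[(a)] If $\delta\le c\,\epsilon^{\max(1,1/r)}\min(1,\lambda^{1/r})$, then a $\delta$-sketch of $[\A\ \ \bb/\|\bb\|_p]$ gives an $\epsilon$-coreset for $(\A,\bb)$ of the same size. The last column is omitted if $\bb=\M0$.
\item[(b)] Let $(\B,\tilde\bb)$ be an $\epsilon$-coreset for $(\A,\M0)$. Then $\|\B\x\|_p\le(\epsilon\lambda)^{1/r}\|\x\|_q$ for $\x\in\ker\A$. Also, $\B$ is a $\delta$-sketch of $\A$ if $\epsilon(1+\lambda)\le c_\delta$.
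\end{enumerate}
\end{lemma}
\begin{proof}
(a) Multiply the last column of the sketch by $\|\bb\|_p$ to get $[\B\ \ \tilde\bb]$. Put $u=\|\A\x-\bb\|_p$, $v=\|\B\x-\tilde\bb\|_p$ and $t=\max(u,\lambda^{1/r}\|\x\|_q)$. Since $\|\bb\|_p\le u+\|\x\|_q$,
\[
|u-v|\le\delta(\|\x\|_q+\|\bb\|_p)\le\delta(2\|\x\|_q+u)\le3c\,\epsilon^{\max(1,1/r)}t .
\]
Now $|u^r-v^r|$ is at most $|u-v|^r$ if $r\le1$, and at most $r(2t)^{r-1}|u-v|$ if $r\ge1$. For small $c$ both are at most $\epsilon t^r\le\epsilon F_{\A,\bb}(\x)$.

(b) Taking $\x=\M0$ gives $\tilde\bb=\M0$, and the first claim follows. If $\|\x\|_q=1$ then $\|\A\x\|_p\le1$ and $|\|\B\x\|_p^r-\|\A\x\|_p^r|\le\epsilon(1+\lambda)$. The second claim follows from the uniform continuity of $t^{1/r}$ on $[0,2]$.
\end{proof}

The matrix in (a) has $d+1$ columns and norm at most $2$. So for $r=s$ it is enough to study sketches of matrices of norm at most one.

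\subsection{Known Results}
We use symmetrization, the contraction principle and Dudley's inequality as in \cite{LT}, and the following facts.
\begin{enumerate}
\item[(F1)] \cite{BLM,CP} Every $\A$ with $d$ columns has a rescaled row subset $\B$ of size $C_\epsilon d^{\max(1,p/2)}\log^C(2d)$ such that $\|\B\x\|_p\in(1\pm\epsilon)\|\A\x\|_p$ for all $\x$.
\item[(F2)] \cite{FLM} For $1\le u<\infty$ there is a subspace of $\R^d$ of dimension at least $c_ud^{\min(1,2/u)}$ on which $c_u\|\x\|_2\le d^{1/2-1/u}\|\x\|_u\le C_u\|\x\|_2$. In particular, $\ell_2^k$ embeds linearly in some $\ell_p^n$ with distortion $C$.
\item[(F3)] \cite{LMPV} Let $\M G\in\R^{m\times n}$ and $\M g\in\R^n$ be standard Gaussian and let $K\subset\R^n$ be bounded. Then
$\E\sup_{\M y\in K}|m^{-1/2}\|\M{Gy}\|_2-\|\M y\|_2|\le Cm^{-1/2}\,\E\sup_{\M y\in K}|\M g^T\M y|$.
\item[(F4)] \cite[Theorem 4]{Zhang} Let $1<q\le2$ and let $\B$ have $m$ rows of $\ell_{q'}$ norm at most $\sigma$. For $0<t\le\sigma$, the set $\{\B\x:\|\x\|_q\le1\}$ is covered by $\exp(C(\sigma/t)^2\log(2m\sigma/t))$ balls of radius $t$ in $\ell_\infty^m$.
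\item[(F5)] (Mecke's formula \cite{LP}) If $\Pi$ is a Poisson process of intensity $\nu$ and $f$ is integrable, then $\E\sum_{\omega\in\Pi}f(\omega,\Pi)=\int\E f(\omega,\Pi+\delta_\omega)\,d\nu(\omega)$.
\end{enumerate}

\section{Coresets for the General Form of Regularized Regression}
Our main result gives the exponent of $d$ for every choice of the four parameters.

\begin{theorem}\label{th:main}
For every fixed $\lambda>0$,
\[
\lim_{\epsilon\to0}\liminf_{d\to\infty}\frac{\log N(d,\lambda,\epsilon)}{\log d}
=\lim_{\epsilon\to0}\limsup_{d\to\infty}\frac{\log N(d,\lambda,\epsilon)}{\log d}=\theta,
\]
where
\[
\theta=\begin{cases}
\max(1,\,p/2)&\text{if }r\ne s,\\
0&\text{if }r=s\text{ and }q=1<p,\\
\min(1,\,2/q')&\text{if }r=s\text{ and }p=2,\\
\max\big(1,\,\min(p/2,\,p/q')\big)&\text{otherwise.}
\end{cases}
\]
In the first and last cases a rescaled subset of the rows attains $\theta$.
\end{theorem}
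\begin{proof}
Applying (F1) to $[\A\ \ \bb]$ gives the upper bound $\max(1,p/2)$ in all cases.

For $r\ne s$ we use the scaling argument of \cite{CDS}. Take $\bb=\M0$, replace $\x$ by $t\x$ in the coreset condition, divide by $t^r$, and let $t^{s-r}\to0$. This gives $\|\B\x\|_p^r\in(1\pm\epsilon)\|\A\x\|_p^r$. Let $\A$ be an embedding of $\ell_2^d$ from (F2), and let $\epsilon\le1/2$. After rescaling, $\|\x\|_2\le\|\B\x\|_p\le C\|\x\|_2$. So $m\ge d$, and the rows of $\B$ have Euclidean norm at most $C$. Averaging over a Gaussian $\x$ gives $cd^{p/2}\le\E\|\B\x\|_p^p\le Cm$.

For $r=s$ we combine Lemma \ref{lem:transfer} with the next two sections. The upper bounds not given by (F1) are Theorem \ref{th:sketch} for $q=1<p$ and Theorem \ref{th:upper} for $1<q<2\le p$. No lower bound is needed for $q=1<p$. The other lower bounds are Theorem \ref{th:jump} for $p\ne2$ and $1<q\le\min(p,p')$, Theorem \ref{th:lower}(a) for $p<2$ and $q\ge p$, and Theorem \ref{th:lower}(b) for the remaining cases with $p\ge2$.
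\end{proof}

\begin{corollary}
The exponent $\theta$ is smaller than that of unregularized regression if and only if $r=s$ and either $q=1<p$ or $q<2\le p$. Coresets of size $d^{o(1)}$ exist for all inputs and all $\epsilon$ if and only if $r=s$ and $q=1<p$.
\end{corollary}

In particular an $\ell_p$ penalty never lowers the exponent for $\ell_p$ regression.

\subsection{A Lower Bound from Hadamard Ladders}
Let $h\ge2$ be a power of two and let $\M H$ be the symmetric $h\times h$ Walsh--Hadamard matrix, so $\M H^2=h\I$. Put $\Y=h^{-1/p}\M H$. For $1\le\ell\le L$ define
\[
\Y_\ell=\I^{\otimes(\ell-1)}\otimes\Y\otimes\I^{\otimes(L-\ell)},\qquad
\U_0=\I^{\otimes L},\qquad
\U_\ell=\U_{\ell-1}\Y_\ell=\Y^{\otimes\ell}\otimes\I^{\otimes(L-\ell)} .
\]
Each column of $\U_\ell$ is a unit vector of $\ell_p$ spread evenly over $h^\ell$ coordinates. The next lemma shows that vectors which satisfy these relations only approximately must spread at the same rate.

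\begin{lemma}\label{lem:ladder}
For $p\ne2$ there are $\gamma\in(0,1/8]$ and $C_0\ge1$, depending only on $p$, with the following property. Let $\V_0,\dots,\V_L\in\R^{m\times h^L}$ have all columns of $\ell_p$ norm in $[1-\gamma,1+\gamma]$. Suppose that every column of every $\V_\ell-\V_{\ell-1}\Y_\ell$ has $\ell_p$ norm at most $\gamma/L$. Then some column of $\V_0$ is within $\ell_p$ distance $1/4$ of a vector with at most $C_0m/h^L$ nonzero entries. In particular $m\ge h^L/C_0$.
\end{lemma}
\begin{proof}
For $\tau>0$ let
\[
\phi_\tau(z)=p\int_0^{|z|}\min(u^{p-1},\,\tau^{p-2}u)\,du .
\]
Then $0\le\phi_\tau(z)\le|z|^p$, $|\phi_\tau'(z)|\le p|z|^{p-1}$, and $\phi_{a\tau}(az)=a^p\phi_\tau(z)$ for $a>0$. The function $v\mapsto\phi_\tau(\sqrt v)$ vanishes at $0$ and has derivative $\frac p2\min(v^{p/2-1},\tau^{p-2})$. So it is concave and subadditive for $p<2$, and convex and superadditive for $p>2$.

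For $\z\in\R^h$ the entries of $\Y\z$ have root mean square $h^{-1/p}\|\z\|_2$. Hence for $p<2$,
\begin{equation}\label{eq:step}
\sum_{k=1}^h\phi_\tau((\Y\z)_k)\le h\,\phi_\tau(h^{-1/p}\|\z\|_2)=\phi_{h^{1/p}\tau}(\|\z\|_2)\le\sum_{k=1}^h\phi_{h^{1/p}\tau}(z_k).
\end{equation}
For $p>2$ both inequalities are reversed.

Set $\tau_\ell=(\gamma h^{L-\ell}/m)^{1/p}$ and $E_\ell=h^{-L}\sum_{i,j}\phi_{\tau_\ell}((\V_\ell)_{ij})$. By H\"older's inequality,
\[
\Big|\sum_i\phi_\tau(v_i)-\sum_i\phi_\tau(v_i')\Big|\le p\|\M v-\M v'\|_p(\|\M v\|_p+\|\M v'\|_p)^{p-1}.
\]
So replacing $\V_\ell$ by $\V_{\ell-1}\Y_\ell$ changes $E_\ell$ by at most $C\gamma/L$. Multiplication by $\Y_\ell$ applies $\Y$ to disjoint groups of $h$ entries in each row. Applying \eqref{eq:step} to each group and summing over $\ell$ gives
\[
E_0\ge E_L-C\gamma\quad(p<2),\qquad E_0\le E_L+C\gamma\quad(p>2).
\]

\textbf{Case 1:} $p<2$. Here $\phi_\tau(z)\ge|z|^p-\tau^p$, so $E_L\ge(1-\gamma)^p-\gamma$ and $E_0\ge1-C\gamma$. Thus some column $\M v$ of $\V_0$ has $\sum_i(|v_i|^p-\phi_{\tau_0}(v_i))\le C\gamma$. The summands are nonnegative, and are at least $(1-p/2)|v_i|^p$ when $|v_i|\le\tau_0$. Therefore $\sum_{|v_i|\le\tau_0}|v_i|^p\le C\gamma$.

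\textbf{Case 2:} $p>2$. Here $\phi_\tau(z)\le\frac p2\tau^{p-2}z^2$ and $\|\M v\|_2^2\le m^{1-2/p}\|\M v\|_p^2$. So $E_L$, and with it $E_0$, is at most $C\gamma^{1-2/p}$. Since $\phi_\tau(z)=|z|^p$ for $|z|\le\tau$, some column $\M v$ of $\V_0$ has $\sum_{|v_i|\le\tau_0}|v_i|^p\le C\gamma^{1-2/p}$.

In both cases fix $\gamma$ so that this sum is at most $4^{-p}$. At most $2^p/\tau_0^p=2^pm/(\gamma h^L)$ entries of $\M v$ exceed $\tau_0$ in absolute value. At least one does, because $\|\M v\|_p>1/4$. Take $C_0=2^p/\gamma$.
\end{proof}

\section{The Modified Lasso with $\ell_p$ Loss}
In this section $q=1<p$ and $r=s$, so the objective is $\|\A\x-\bb\|_p^r+\lambda\|\x\|_1^r$. The columns of $\A$ have $\ell_p$ norm at most one. Our plan is to replace the columns by bounded functions whose supports have bounded measure. The first lemma shows that such functions need only logarithmically many rows.

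\begin{lemma}\label{lem:poisson}
Let $M\ge1$ and $0<\eta\le1$. Let $g_1,\dots,g_d$ be functions on a $\sigma$-finite measure space $(\Omega,\nu)$ with $|g_j|\le M$ and $\nu(g_j\ne0)\le M$, and write $g_\x=\sum_jx_jg_j$. Let $f(t)$ be $|t|^p$ or $(|t|-1)_+$. Then there are $W>0$, $m\le(2M/\eta)^C\log(2d)$ and $\z_1,\dots,\z_m\in\R^d$ with
\[
\Big|W\sum_{k=1}^mf(\z_k^T\x)-\int f(g_\x)\,d\nu\Big|\le\eta\qquad\text{whenever }\|\x\|_1\le1 .
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be a Poisson process of intensity $\rho\nu$, where $\rho\le1/M$. Let $N_j$ be the number of its points where $g_j\ne0$, and put
\[
Z_j=\sum_{\omega\in\Pi}g_j(\omega),\qquad\bar Z_j=Z_j\,1[N_j\le1].
\]
Fix $\|\x\|_1\le1$ and write $Z=\sum_jx_jZ_j$ and $\bar Z=\sum_jx_j\bar Z_j$. The variable $N_j$ is Poisson with mean at most $\rho M\le1$, and $|Z_j|\le MN_j$. So for $u\ge1$, Minkowski's inequality gives
\begin{equation}\label{eq:mom}
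\E|Z|^u,\ \E|\bar Z|^u\le C_uM^{u+1}\rho,\qquad\E|Z-\bar Z|^u\le C_uM^{u+2}\rho^2 .
\end{equation}

Write $f(t)=t\chi(t)$ with $\chi(0)=0$. For both choices of $f$ and all $|t|\le M$ we have $|\chi(t+v)-\chi(t)|\le CM^p(|v|+|v|^{p-1})$. By (F5),
\[
\E f(Z)=\E\sum_{\omega\in\Pi}g_\x(\omega)\chi(Z)=\rho\int g_\x(\omega)\,\E\chi(g_\x(\omega)+Z)\,d\nu(\omega).
\]
We have $|g_\x|\le M$ and $\int|g_\x|\,d\nu\le M^2$. By \eqref{eq:mom}, and Jensen's inequality if $p<2$,
\[
\Big|\rho^{-1}\E f(Z)-\int f(g_\x)\,d\nu\Big|\le CM^C\rho^{\min(1,p-1)} .
\]
Next, $|\E f(Z)-\E f(\bar Z)|\le CM^C\rho^{1+1/p}$. For $f(t)=|t|^p$ this follows from \eqref{eq:mom}, since the difference is at most $p\|Z-\bar Z\|_{L_p}(\|Z\|_{L_p}+\|\bar Z\|_{L_p})^{p-1}$. The other $f$ is $1$-Lipschitz, so \eqref{eq:mom} with $u=1$ suffices. Hence a choice $\rho=(\eta/2M)^C$ makes $\rho^{-1}\E f(\bar Z)$ differ from $\int f(g_\x)\,d\nu$ by at most $\eta/2$, for all $\x$.

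Let $\z_1,\dots,\z_m$ be independent copies of $(\bar Z_1,\dots,\bar Z_d)\in[-M,M]^d$. On $[-M,M]$ the function $f$ is $pM^{p-1}$-Lipschitz. With random signs $\sigma_k$, symmetrization and contraction give
\[
\E\sup_{\|\x\|_1\le1}\Big|\frac1m\sum_kf(\z_k^T\x)-\E f(\z_1^T\x)\Big|
\le\frac{4pM^{p-1}}m\,\E\Big\|\sum_k\sigma_k\z_k\Big\|_\infty\le CM^p\sqrt{\frac{\log(2d)}m}.
\]
For some $m$ within the stated bound this is at most $\rho\eta/200$. With $W=1/(\rho m)$, the conclusion then holds with probability at least $0.99$.
\end{proof}

\begin{theorem}\label{th:sketch}
Let $q=1<p$ and $0<\delta\le1$. Every $\A\in\R^{n\times d}$ with $\|\A\|_{1\to p}\le1$ has a $\delta$-sketch with at most $e^{C/\delta}\log(2d)$ rows.
\end{theorem}
\begin{proof}
Let $w_0$ be a tent function supported on $[0,1]$ with $\int w_0^p=1$. For $T\ge1$ put $w(t)=T^{-1/p}w_0(t/T)$. Then $\|w\|_{L_p}=1$ and $\|w'\|_{L_p}\le C/T$, so
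\begin{equation}\label{eq:shift}
\|w(\cdot+\alpha)-w(\cdot+\beta)\|_{L_p}\le C|\alpha-\beta|/T .
\end{equation}
Give $\Omega=[n]\times\R$ the measure $\nu$ that equals $e^{-pt}dt$ on each line. Define
\[
g_j(i,t)=e^ta_{ij}\,w(t+\log|a_{ij}|),
\]
with value $0$ if $a_{ij}=0$. If $g_j(i,t)\ne0$ then $1\le e^t|a_{ij}|\le e^T$. Therefore $|g_j|\le Ce^T$ and $\nu(g_j\ne0)\le\frac1p\sum_i|a_{ij}|^p\le1$.

We claim that
\begin{equation}\label{eq:almost}
\big|\|g_\x\|_{L_p(\nu)}-\|\A\x\|_p\big|\le C/T\qquad\text{whenever }\|\x\|_1\le1 .
\end{equation}
Put $\mu_i=(\sum_j|x_j||a_{ij}|^p)^{1/p}$, so that $\sum_i\mu_i^p\le1$. Rows with $\mu_i=0$ contribute to neither norm and can be ignored. The function
\[
g^*(i,t)=e^t(\M a_i^T\x)\,w(t+\log\mu_i)
\]
has $L_p(\nu)$ norm exactly $\|\A\x\|_p$. Since $p>1$, we have $z|\log z|\le C(1+z^p)$ for all $z>0$. By \eqref{eq:shift}, the norm of $g_\x-g^*$ on the $i$th line is at most
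\[
\frac CT\sum_j|x_j||a_{ij}|\,\Big|\log\frac{|a_{ij}|}{\mu_i}\Big|
\le\frac{C\mu_i}T\sum_j|x_j|\Big(1+\frac{|a_{ij}|^p}{\mu_i^p}\Big)\le\frac{C\mu_i}T .
\]
Summing $p$th powers over $i$ proves \eqref{eq:almost}.

Take $T=C/\delta$ so that the error in \eqref{eq:almost} is at most $\delta/2$. Apply Lemma \ref{lem:poisson} with $f(t)=|t|^p$, $M=Ce^T$ and $\eta=(\delta/2)^p$, and let $\B$ have rows $W^{1/p}\z_k$. Since $|u-v|^p\le|u^p-v^p|$ for $u,v\ge0$, we get $|\|\B\x\|_p-\|\A\x\|_p|\le\delta$ on the $\ell_1$ unit ball. Homogeneity finishes the proof.
\end{proof}

Each column of $\B$ depends only on the same column of $\A$ and on the shared Poisson processes. So the features can be compressed separately. We now show that both factors in the size are necessary.

\begin{theorem}\label{th:lasso}
Let $q=1<p$, $r=s$, $0<\lambda\le1$, $0<\epsilon\le c$ and $d\ge4$. Then
\[
N(d,\lambda,\epsilon)\le\exp\big(C\epsilon^{-\max(1,1/r)}\lambda^{-1/r}\big)\log d .
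\]
If $p\ne2$, then also
\[
N(d,\lambda,\epsilon)\ge c\min\Big\{\exp\big(c(\epsilon\lambda)^{-1/r}\big)\log d,\ \frac d{\log d}\Big\}.
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{th:sketch} with Lemma \ref{lem:transfer}(a).

For the lower bound put $\eta=(\epsilon\lambda)^{1/r}$ and take $\gamma,C_0$ from Lemma \ref{lem:ladder}. Let $L$ be the largest integer with $3\eta L\le\gamma$ and $D:=(L+1)2^L\le d$. For small $\epsilon$ we have $L\ge1$. With $h=2$, the matrix $[\U_0\ \cdots\ \U_L]$ has $D$ unit columns. Let $\A$ be block diagonal with $k=\lfloor d/D\rfloor$ copies of it, and let $\B$ be the matrix of a coreset of size $m$ for $(\A,\M0)$. By Lemma \ref{lem:transfer}(b), $\B$ is a $\gamma$-sketch.

Let $[\V_0\ \cdots\ \V_L]$ be the columns of $\B$ that belong to one copy. Since $\U_\ell=\U_{\ell-1}\Y_\ell$, each column of $\V_\ell-\V_{\ell-1}\Y_\ell$ equals $\B\x$ for some $\x\in\ker\A$ with $\|\x\|_1\le3$. Its norm is thus at most $3\eta\le\gamma/L$, and Lemma \ref{lem:ladder} applies. It gives $m\ge2^L/C_0$. It also gives, in each copy, a column within $1/4$ of a $K$-sparse vector, where $K=\min(m,\lfloor C_0m/2^L\rfloor)\ge m/2^{L+1}$.

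Columns of $\B$ from different copies are at distance at least $2^{1/p}-2\gamma\ge3/4$. So we have $k$ vectors that are $K$-sparse, have norm at most $2$, and are $1/4$-separated. Comparing volumes in each coordinate subspace gives $k\le\binom mK17^K$. Hence $\log k\le CLm/2^L$, and
\[
\log d\le\log k+\log(2D)\le CLm/2^L+CL\le CLm/2^L .
\]
Thus $m\ge c\,2^L(\log d)/L$. By the maximality of $L$, either $L+1>\gamma/(3\eta)$ or $(L+2)2^{L+1}>d$. In the first case $m\ge ce^{c/\eta}\log d$. In the second, since $L\le\log_2d$, we get $m\ge cd/\log d$.
\end{proof}

\begin{corollary}
Let $q=1<p$, $p\ne2$, $r=s$, $\lambda\le1$ and $\epsilon\le c$.
\begin{enumerate}
\item[(a)] If $r=1$ and $d\ge e^{C/(\epsilon\lambda)}$, then $N(d,\lambda,\epsilon)=\exp(\Theta(1/(\epsilon\lambda)))\log d$.
\item[(b)] For fixed $\epsilon$ and $\lambda=\lambda(d)$, we have $N=d^{o(1)}$ if and only if $\lambda^{1/r}\log d\to\infty$.
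\end{enumerate}
\end{corollary}

\subsection{Summaries with a Modified Loss}
The exponential factor comes from requiring the summary to be an $\ell_p$ regression problem. It disappears if we use the loss of support vector regression. We state this for an $\ell_1$ constraint. A response vector is again handled as one more column.

\begin{theorem}\label{th:hinge}
Let $p>1$, $\|\A\|_{1\to p}\le1$ and $0<\delta\le1$. There are $W>0$, $m\le(2/\delta)^C\log(2d)$ and $\z_1,\dots,\z_m\in\R^d$ such that
\[
\Big|W\sum_{k=1}^m(|\z_k^T\x|-1)_+-\|\A\x\|_p^p\Big|\le\delta\qquad\text{whenever }\|\x\|_1\le1 .
\]
\end{theorem}
\begin{proof}
On the space $(\Omega,\nu)$ of Theorem \ref{th:sketch}, let $G_j(i,t)=e^ta_{ij}$ and $G_\x=\sum_jx_jG_j$. Direct integration gives, for $\tau>0$,
\[
p(p-1)\int(|G_\x|-\tau)_+\,d\nu=\tau^{1-p}\|\A\x\|_p^p .
\]
For $R\ge2$ let $g_j=G_j\,1[1/R\le|G_j|\le R]$. Then $|g_\x-G_\x|\le1/R+\sum_j|x_jG_j|\,1[|G_j|>R]$, and the last sum has integral at most $R^{1-p}/(p-1)$. Using $\tau=1\pm1/R$ above, we get
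\[
\Big|p(p-1)\int(|g_\x|-1)_+\,d\nu-\|\A\x\|_p^p\Big|\le C(R^{-1}+R^{1-p}).
\]
Take $R=(2/\delta)^C$ and apply Lemma \ref{lem:poisson} with $M=R^p$ and $\eta=c\delta$.
\end{proof}

\section{The $\ell_p$ Regression with $\ell_q$ Regularization}
For $q=1$, each step of the ladder cost an error of order $\delta$ and gained a factor $2$. For $q>1$ we show that a step of the same cost can gain a factor $h$ that is polynomial in $d$. The reason is that the columns of $\I$ and of $\Y$ can be lifted into the $\ell_q$ unit ball by one linear map.

\begin{lemma}\label{lem:gadget}
Let $p\ne2$ and $1<q\le\min(p,p')$. There is $\kappa=\kappa(q)$ such that for every power of two $h\ge2$ there are $d_0\le h^\kappa$, $\Q\in\R^{h\times d_0}$ and $\J\in\R^{d_0\times h}$ with $\Q\J=\I$ and $\|\Q\|_{q\to p}\le C$, for which all columns of $\J$ and of $\J\Y$ have $\ell_q$ norm at most one. Moreover $\|\Y\|_{q\to p}\le1$.
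\end{lemma}
\begin{proof}
Note that $q<2$. Let $(\M P,\M R)=(\I,\Y)$ if $p<2$, and $(\M P,\M R)=(\Y,\I)$ if $p>2$. In both cases $\M R=\beta\M{PO}$, where $\beta=h^{-|1/p-1/2|}$ and $\M O=h^{-1/2}\M H$ is orthogonal. We have
\[
\|\M P\|_{q\to p}\le1,\qquad\|\M R\|_{2\to p}\le1 .
\]
For $p<2$ these follow from $q\le p$ and H\"older's inequality. For $p>2$ the second is clear, and the first follows from $q\le p'$ and the Hausdorff--Young inequality $\|\M H\|_{p'\to p}\le h^{1/p}$. In particular $\|\Y\|_{q\to p}\le1$. By duality,
\begin{equation}\label{eq:dual}
\|\M P^T\M u\|_{q'}\le\|\M u\|_{p'},\qquad\beta\|\M P^T\M u\|_2\le\|\M u\|_{p'} .
\end{equation}

Define $\rho\in(0,1)$ by $\rho^{1/q-1/2}=\beta$, and fix an even integer $k\ge q'$. Let $\xi=(\xi_1,\dots,\xi_h)$ have $k$-wise independent symmetric entries in $\{0,\pm1\}$ with $\Pr(\xi_i\ne0)=\rho$. This prescribes at most $(3h)^k$ probabilities. So by Carath\'eodory's theorem $\xi$ can be defined on a probability space with $d_0\le(3h)^k+1\le h^{3k}$ atoms. We identify $L_q$ of this space isometrically with $\ell_q^{d_0}$.

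Rosenthal's inequality holds for these variables:
\begin{equation}\label{eq:ros}
\|\xi^T\z\|_{L_{q'}}\le C\big(\rho^{1/q'}\|\z\|_{q'}+\rho^{1/2}\|\z\|_2\big).
\end{equation}
To check this, let $\sigma=\rho^{1/2}\|\z\|_2$ and $S=\{i:|z_i|>\sigma\}$, so $|S|\le1/\rho$. With $K=\sum_{i\in S}|\xi_i|$,
\[
\Big|\sum_{i\in S}z_i\xi_i\Big|^{q'}\le K^{k-1}\sum_{i\in S}|z_i|^{q'}|\xi_i| .
\]
The expectation $\E[|\xi_i|K^{k-1}]$ is the same as under full independence, so it is at most $C\rho$. This gives the first term. Next expand $\E(\sum_{i\notin S}z_i\xi_i)^k$ over the partitions of the $k$ factors into blocks of even size. A block of size $a$ contributes a factor of at most $\rho\sum_{i\notin S}z_i^a\le\sigma^a$. So this moment is at most $C\sigma^k$, which gives the second term.

Now define
\[
\Q f=\rho^{-1/q'}\M P\,\E[f\xi],\qquad\J\M y=\rho^{-1/q}\,\xi^T\M P^{-1}\M y .
\]
Since $\E[\xi\xi^T]=\rho\I$, we have $\Q\J=\I$. The adjoint of $\Q$ maps $\M u$ to $\rho^{-1/q'}\xi^T\M P^T\M u$. By \eqref{eq:ros}, \eqref{eq:dual} and $\rho^{1/2-1/q'}=\beta$, this has $L_{q'}$ norm at most $C\|\M u\|_{p'}$. So $\|\Q\|_{q\to p}\le C$. Finally,
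\[
\|\J\M P\M e_i\|_{L_q}=\rho^{-1/q}\|\xi_i\|_{L_q}=1,\qquad
\|\J\M R\M e_i\|_{L_q}\le\rho^{-1/q}\beta\|\xi^T\M O\M e_i\|_{L_2}=1 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:jump}
Let $p\ne2$ and $1<q\le\min(p,p')$. For every integer $L\ge1$ and all large $d$, there is $\A$ with at most $d$ columns and $\|\A\|_{q\to p}\le1$ such that every $(c/L^2)$-sketch of $\A$ has at least $c_L\,d^{L/(L+\kappa)}$ rows.
\end{theorem}
\begin{proof}
Let $h$ be the largest power of two with $Lh^{L+\kappa}\le d$. For $1\le\ell\le L$ put
\[
\A_\ell=\Y^{\otimes(\ell-1)}\otimes\Q\otimes\I^{\otimes(L-\ell)},\qquad
\J_\ell=\I^{\otimes(\ell-1)}\otimes\J\otimes\I^{\otimes(L-\ell)} .
\]
Then $\A_\ell\J_\ell=\U_{\ell-1}$, and the columns of $\J_\ell$ and $\J_\ell\Y_\ell$ have $\ell_q$ norm at most one. For $q\le p$, Minkowski's inequality gives $\|\M S\otimes\M T\|_{q\to p}\le\|\M S\|_{q\to p}\|\M T\|_{q\to p}$. So $\|\A_\ell\|_{q\to p}\le C_1$ for a constant $C_1$. The matrix $\A=[\A_1\ \cdots\ \A_L]/(C_1L)$ therefore has norm at most one, and it has $Ld_0h^{L-1}\le d$ columns.

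Write a $\delta$-sketch of $\A$ with $m$ rows as $[\B_1\ \cdots\ \B_L]/(C_1L)$. Define $\V_{\ell-1}=\B_\ell\J_\ell$ for $1\le\ell\le L$, and $\V_L=\B_L\J_L\Y_L$. The columns of each $\U_\ell$ are unit vectors, so those of $\V_\ell$ have norm within $C_1L\delta$ of one. For $1\le\ell<L$,
\[
\V_\ell-\V_{\ell-1}\Y_\ell=\B_{\ell+1}\J_{\ell+1}-\B_\ell\J_\ell\Y_\ell,
\qquad\text{while}\qquad
\A_{\ell+1}\J_{\ell+1}-\A_\ell\J_\ell\Y_\ell=\M0 .
\]
So each column of $\V_\ell-\V_{\ell-1}\Y_\ell$ is the image under $[\B_1\ \cdots\ \B_L]$ of a vector in $\ker\A$ of $\ell_q$ norm at most $2$. It thus has norm at most $2C_1L\delta$. For $\ell=L$ the difference is zero. If $\delta\le\gamma/(2C_1L^2)$, Lemma \ref{lem:ladder} gives $m\ge h^L/C_0\ge c_Ld^{L/(L+\kappa)}$.
\end{proof}

\subsection{Lower Bounds for the Remaining Penalties}
The rest of the classification follows from standard arguments.

\begin{theorem}\label{th:lower}
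Let $\delta\le c$. There is $\A$ with $d$ columns and $\|\A\|_{q\to p}\le1$ whose $\delta$-sketches need
\textup{(a)} more than $d/2$ rows if $q\ge p$, and
\textup{(b)} at least $cd^{\min(p/2,\,p/q')}$ rows if $p\ge2$ and $q>1$.
\end{theorem}
\begin{proof}
(a) Let $\A=d^{1/q-1/p}\I$, and suppose $\B$ has at most $d/2$ rows. A vertex $\x$ of $\ker\B\cap[-1,1]^d$ has at least $d/2$ entries $\pm1$. So $\|\A\x\|_p\ge d^{1/q}/2\ge\|\x\|_q/2$, whereas $\B\x=\M0$.

(b) Put $\alpha=d^{1/2-1/q'}=d^{1/q-1/2}$. Let $\M P$ be the orthogonal projection onto the subspace given by (F2) for $u=q'$, and let $k\ge cd^{\min(1,2/q')}$ be its rank. By duality, $\alpha\|\M P\x\|_2\le C\|\x\|_q$. Composing $\M P$ with an embedding of $\ell_2^k$ in $\ell_p^n$, we get $\A$ with $\|\A\|_{q\to p}\le1$, $\A=\A\M P$ and $\|\A\x\|_p\ge c\alpha\|\M P\x\|_2$.

Let $\B$ be a $\delta$-sketch with rows $\z_1,\dots,\z_m$. Then $\|\z_i\|_{q'}\le\|\B\|_{q\to p}\le2$. For a standard Gaussian $\M g\in\R^d$ we have
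\begin{equation}\label{eq:gauss}
(\E\|\M{Pg}\|_q^p)^{1/p}\le C\alpha\sqrt k .
\end{equation}
For $q\le2$ this holds because $\|\x\|_q\le\alpha\|\x\|_2$. For $q>2$, Jensen's inequality bounds the left side by $(\E\|\M g\|_q^p)^{1/p}\le C\alpha\sqrt d$, and $k\ge cd$. In that case \eqref{eq:gauss} also holds with $\I-\M P$ in place of $\M P$. Now $\E\|\B\M{Pg}\|_p^p$ is a constant multiple of $\sum_i\|\M P\z_i\|_2^p$. So for small $\delta$ the sketch property gives
\begin{equation}\label{eq:rows}
\Big(\sum_i\|\M P\z_i\|_2^p\Big)^{1/p}\ge c\alpha\sqrt k .
\end{equation}

If $q\le2$, then $\|\M P\z_i\|_2\le\alpha\|\z_i\|_{q'}\le2\alpha$, and so $m\ge ck^{p/2}$.

If $q>2$, the sketch property at $(\I-\M P)\M g\in\ker\A$ gives $(\sum_i\|(\I-\M P)\z_i\|_2^p)^{1/p}\le C\delta\alpha\sqrt k$. By (F2) and $\alpha\|\x\|_{q'}\le\|\x\|_2$,
\[
\|\M P\z_i\|_2\le C\alpha\|\M P\z_i\|_{q'}\le C\big(2\alpha+\|(\I-\M P)\z_i\|_2\big).
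\]
With \eqref{eq:rows} this yields $c\sqrt k\le Cm^{1/p}+C\delta\sqrt k$. Again $m\ge ck^{p/2}$.
\end{proof}

\subsection{Upper Bounds for $1<q<2\le p$}

\begin{theorem}\label{th:upper}
Let $1<q<2$, $0<\delta\le1$ and $\|\A\|_{q\to p}\le1$. If $p=2$, then $\A$ has a $\delta$-sketch with $C\delta^{-2}d^{2/q'}$ rows. If $p>2$, then some rescaled subset of $C_\delta d^{\max(1,p/q')}\log^3(2d)$ rows is a $\delta$-sketch.
\end{theorem}
\begin{proof}
The columns of $\A$ have $\ell_p$ norm at most one. For $p=2$ this gives $\E\|\A^T\M g\|_{q'}\le Cd^{1/q'}$, and we apply (F3) to $K=\{\A\x:\|\x\|_q\le1\}$.

For $p>2$ we follow the chaining argument of \cite{GR}. Let
\[
S=\sum_i\|\M a_i\|_{q'}^p\le d^{\max(0,\,p/q'-1)}\sum_i\|\M a_i\|_p^p\le d^{\max(1,\,p/q')} .
\]
Draw $m$ rows independently with probabilities $\|\M a_i\|_{q'}^p/S$. Rescale each to have $\ell_{q'}$ norm $\sigma=(S/m)^{1/p}$, and let $\B$ have these rows $\z_k$. Then $\E\|\B\x\|_p^p=\|\A\x\|_p^p$. Put
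\[
\Delta=\E\sup_{\|\x\|_q\le1}\big|\|\B\x\|_p^p-\|\A\x\|_p^p\big|,\qquad R=\|\B\|_{q\to p}^p,
\]
so that $\E R\le1+\Delta$. For $\x,\M y$ in the $\ell_q$ unit ball,
\[
\Big(\sum_k\big(|\z_k^T\x|^p-|\z_k^T\M y|^p\big)^2\Big)^{1/2}\le p\,\sigma^{p/2-1}\sqrt{2R}\,\|\B(\x-\M y)\|_\infty .
\]
The entropy integral of the unit ball in the metric $\|\B(\x-\M y)\|_\infty$ is at most $C\sigma\log^{3/2}(2m)$. Here we use (F4) for radii $t\ge\sigma/m$, and the trivial covering bound $(3\sigma/t)^m$ for smaller radii. Symmetrization and Dudley's inequality give
\[
\Delta\le C\sqrt{S/m}\,\log^{3/2}(2m)\sqrt{1+\Delta}.
\]
For the stated $m$ this forces $\Delta\le\delta^p$, so some outcome is a $\delta$-sketch.
\end{proof}

\section{Conclusion and Discussion}
We have found the worst case exponent of $d$ for every objective $\|\A\x-\bb\|_p^r+\lambda\|\x\|_q^s$. Coresets of logarithmic size exist for all inputs exactly for the modified lasso with $p>1$. Apart from this problem and least squares, no synthetic coreset has a better exponent than row sampling.

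Two quantitative questions remain. For the modified lasso with $r>1$ and $p\ne2$, our bounds match in $d$ and $\lambda$ but have different powers of $\epsilon$ in the exponential. For $p\ne2$ and $1<q<\min(p,p')$, the exponent tends to one as $\epsilon\to0$, and we do not know whether it equals one at a fixed $\epsilon$. It would also be useful to have an efficient deterministic version of Theorem \ref{th:sketch}.

\begin{thebibliography}{99}
\bibitem{CDS} R. Chhaya, A. Dasgupta and S. Shit. On coresets for regularized regression. ICML, 2020. arXiv:2006.05440.
\bibitem{LMN} J. R. Lee, M. Mendel and A. Naor. Metric structures in $L_1$: dimension, snowflakes, and average distortion. European J. Combin. 26, 2005.
\bibitem{BLM} J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. Acta Math. 162, 1989.
\bibitem{CP} M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.
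\bibitem{ACW} H. Avron, K. L. Clarkson and D. P. Woodruff. Sharper bounds for regularized data fitting. APPROX/RANDOM, 2017.
\bibitem{KW} P. Kacham and D. P. Woodruff. Optimal deterministic coresets for ridge regression. AISTATS, 2020.
\bibitem{AMOP} M. Alishahi, A. Munteanu, S. Omlor and J. M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.
\bibitem{Mai} T. Mai, A. Munteanu, C. Musco, A. B. Rao, C. Schwiegelshohn and D. P. Woodruff. Optimal sketching bounds for sparse linear regression. AISTATS, 2023. arXiv:2304.02261.
\bibitem{PW} M. Pilanci and M. J. Wainwright. Randomized sketches of convex programs with sharp guarantees. IEEE Trans. Inform. Theory 61, 2015.
\bibitem{AGR} Z. Allen-Zhu, R. Gelashvili and I. Razenshteyn. Restricted isometry property for general $p$-norms. SoCG, 2015.
\bibitem{BG} Y. Bartal and L.-A. Gottlieb. Dimension reduction techniques for $\ell_p$, $1\le p\le2$, with applications. arXiv:1408.1789, 2014.
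\bibitem{Esk} A. Eskenazis. $\varepsilon$-isometric dimension reduction for incompressible subsets of $\ell_p$. SoCG, 2022. arXiv:2109.06602.
\bibitem{OAI} OpenAI. Subpolynomial dimension reduction in $L_p$. Preprint, github.com/openai/math, September 2026.
\bibitem{NR} A. Naor and K. Ren. A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction. arXiv:2609.01079, 2026.
\bibitem{KP} N. J. Kalton and N. T. Peck. Twisted sums of sequence spaces and the three space problem. Trans. Amer. Math. Soc. 255, 1979.
\bibitem{CS} M. Charikar and A. Sahai. Dimension reduction in the $\ell_1$ norm. FOCS, 2002.
\bibitem{Ros} H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. Israel J. Math. 8, 1970.
\bibitem{LT} M. Ledoux and M. Talagrand. Probability in Banach Spaces. Springer, 1991.
\bibitem{FLM} T. Figiel, J. Lindenstrauss and V. Milman. The dimension of almost spherical sections of convex bodies. Acta Math. 139, 1977.
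\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In Geometric Aspects of Functional Analysis, Springer, 2017.
\bibitem{Zhang} T. Zhang. Covering number bounds of certain regularized linear function classes. J. Mach. Learn. Res. 2, 2002.
\bibitem{LP} G. Last and M. Penrose. Lectures on the Poisson Process. Cambridge University Press, 2017.
\bibitem{GR} O. Gu\'edon and M. Rudelson. $L_p$-moments of random vectors via majorizing measures. Adv. Math. 208, 2007.
\end{thebibliography}
\end{document}
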